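# The cost of a bounded multiplier in a pension plan with a minimum guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the income drawdown model of [Di Giacinto, Federico, Gozzi & Vigna, 2010], a retiree invests in a Black and Scholes market, minimizes a quadratic loss, and must end above a guaranteed level. Those authors show that, without running cost, the optimal feedback is not Lipschitz continuous. We determine how closely Lipschitz feedbacks, and more general strategies, can approach the optimum.

Suppose that the risky investment may not exceed $m$ times the excess of the fund over its safety level. For every weight of the running cost and every initial fund strictly between the safety level and the target, we prove that the least additional loss is asymptotic to $\Lambda A m^{-3}$. The factor $A>0$ is computed from the uncapped solution. The number $\Lambda$ is an absolute constant, and $1/3\le\Lambda\le 7/12$. The order $m^{-3}$ is also attained by $m$-Lipschitz feedbacks.

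The same law, with the same $\Lambda$, holds for a class of utilities of terminal wealth that includes exponential utility and, if the guarantee is positive, power and logarithmic utility. Without running cost, the best path-independent strategies have constant exactly $2/3$, so they are suboptimal at leading order.

**J.E.L. classification:** C61, G11, G23.

**A.M.S. classification:** 91G10, 93E20, 35B25.

**Keywords:** pension fund, minimum guarantee, portfolio insurance, Lipschitz feedback, boundary layer, Hamilton-Jacobi-Bellman equation.

## 1 Introduction

A retiree who postpones annuitization may want to be sure that a minimum amount will be left when the annuity is bought. This requirement defines a safety level for the fund at each earlier date. The excess of the fund over that level is the *cushion*, and the ratio of the risky investment to the cushion is the *multiplier*. Portfolio insurance schemes commonly keep the multiplier below a number $m$, because the guarantee then survives a sudden fall of the risky asset by the fraction $1/m$. See [Black & Perold, 1992] and [Cont & Tankov, 2009].

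[Di Giacinto, Federico, Gozzi & Vigna, 2010], henceforth [DGFGV], add such a guarantee to the target-based model of [Gerrard, Haberman & Vigna, 2004]. They establish the regularity of the value function and, without running cost, compute the optimal feedback. Their Proposition 5.5 states that this feedback is Hölder continuous of every order below one on compact time intervals before maturity, and that it is not Lipschitz continuous at the safety level. Its multiplier is unbounded. This leaves open how much is lost by using a better behaved strategy.

We answer the question with a lower bound and a matching construction. The loss caused by a cap $m$ on the multiplier is of exact order $m^{-3}$, and we identify the leading coefficient. The lower bound covers all adapted strategies. The result includes the running cost, for which no explicit solution is available, and it extends to a class of utility functions.

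Without a cap and without running cost, the optimal final fund is known to be an option-type payoff. See [El Karoui, Jeanblanc & Lacoste, 2005] for utility functions, and [Bielecki, Jin, Pliska & Zhou, 2005] and [Li & Xu, 2016] for the mean-variance criterion. Duality and regularity with a running utility of wealth are studied in [Federico, Gassiat & Gozzi, 2015]. For a fixed portfolio bound, optimal strategies are characterized in [Grossman & Vila, 1992] and [Cvitanić & Karatzas, 1992]. For quadratic loss and state-independent bounds, this is done in [Miao & Bai, 2026]. The closest construction to ours is that of [Broadie, Cvitanić & Soner, 1998], who enlarge a payoff until its hedge respects a portfolio bound. We use their idea, but we also prove that, without running cost, no payoff depending only on the final stock price attains the optimal constant. We know of no earlier determination of the rate or of the constant.

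As to the method, convex duality gives an exact formula for the additional loss of any strategy. Its leading part is produced in a time of order $m^{-2}$ before maturity, on paths whose cushion is of order $m^{-1}$. Rescaling this region gives a control problem without parameters. We express $\Lambda$ through the Hamilton-Jacobi-Bellman (HJB) equation of that problem and bound it by a maximum principle. The main difficulty in the upper bound is to enter the region with the right cushion without violating the cap earlier.

Section 2 presents the model and the main theorem. Section 3 treats the uncapped problem, and Section 4 the rescaled one. Section 5 proves the cubic law. Section 6 deals with path-independent strategies, and Section 7 concludes.

## 2 The model

### 2.1 The financial market and three classes of strategies

Let $B$ be a Brownian motion under $P$, with its augmented filtration, and fix $r,\sigma,\beta,T>0$ and $b_0\ge0$. If $\pi(s)$ is the amount held in the risky asset, the fund satisfies
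$$dX(s)=[rX(s)+\sigma\beta\pi(s)-b_0]\,ds+\sigma\pi(s)\,dB_s,\qquad X(0)=x_0 .$$
A strategy is *admissible* if it is progressively measurable, $\pi\ge0$, $\mathbb E\int_0^T\pi^2ds<\infty$, and $X(T)\ge S$ almost surely, where $S\ge0$ is the guarantee. These are the constraints of problem (P2) of [DGFGV]. The safety level is
$$S(s)=\frac{b_0}{r}+\Big(S-\frac{b_0}{r}\Big)e^{-r(T-s)} .$$
Every admissible fund satisfies $X(s)\ge S(s)$ (see Subsection 3.1). For $m>0$ we consider three classes of admissible strategies.

- $\mathcal A_m$ consists of those with $\pi(s)\le m\,(X(s)-S(s))$.
- $\mathcal A_m^{\rm Lip}$ consists of those of the form $\pi(s)=G(s,X(s))$, where $G$ is Borel, $G(s,\cdot)$ is $m$-Lipschitz, and $G(s,S(s))=0$.
- $\mathcal A_m^{\rm ind}$ consists of the path-independent members of $\mathcal A_m$. This means that $X(T)$ is a function of $B_T$, or equivalently of the final price of the risky asset.

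The last two classes are contained in the first.

### 2.2 The loss function

We assume one of the following.

**(L1)** *Quadratic loss, as in [DGFGV].* Let $F>S$, $\kappa\ge0$ and $\rho\in\mathbb R$. Define $F(\cdot)$ like $S(\cdot)$, with $F$ in place of $S$. We assume $S(0)<x_0<F(0)$ and set
$$J(\pi)=\mathbb E\Big[\int_0^T\kappa e^{-\rho s}(F(s)-X(s))^2ds+L(X(T))\Big],\qquad L(x)=e^{-\rho T}(F-x)^2 .$$

**(L2)** *Utility of terminal wealth.* We assume $x_0>S(0)$ and set $J(\pi)=\mathbb E\,L(X(T))$. Here $L\in C^3([S,\infty))$, $L'<0<L''$, and the functions $L''$, $L'''$ and $(L'/L'')'$ are bounded.

In (L2), $-L$ may be an exponential utility or, if $S>0$, a power or logarithmic utility.

### 2.3 The main result

Let $V$ be the infimum of $J$ over all admissible strategies, and let $V_m$, $V_m^{\rm Lip}$, $V_m^{\rm ind}$ be the infima over the three classes. Section 3 shows that $V$ is attained by a unique fund process $X^*$. The law of $X^*(T)$ has an atom at $S$ and a density above $S$. This density has a right limit $f_0\in(0,\infty)$ at $S$. Set
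$$R=-\frac{L'(S)}{L''(S)},\qquad A=\frac12\,L''(S)\,f_0\Big(\frac{\beta R}{\sigma}\Big)^3 .$$
Under (L1), $R=F-S$.

**Theorem 2.1.** *There is an absolute constant $\Lambda\in[1/3,\,7/12]$ such that the following hold under (L1) or (L2), as $m\to\infty$ with all other data fixed.*

1. *$m^3(V_m-V)\to\Lambda A$.*
2. *$\Lambda A\le\liminf m^3(V_m^{\rm Lip}-V)\le\limsup m^3(V_m^{\rm Lip}-V)<\infty$.*
3. *If there is no running cost, that is, under (L2) or under (L1) with $\kappa=0$, then $m^3(V_m^{\rm ind}-V)\to\frac23A$.*

Below, $K$ denotes a constant that depends only on the data of the model and may change from line to line. It never depends on $m$.

## 3 The problem without a cap

### 3.1 Normalization

Set
$$C_s=\frac{e^{r(T-s)}(X(s)-S(s))}{R},\qquad u_s=\frac{\sigma e^{r(T-s)}\pi(s)}{R},\qquad \varepsilon=\frac1{\sigma m},$$
and let $c_0$ be the given value of $C_0$. Then
$$dC_s=u_s\,dW_s,\qquad W_s=B_s+\beta s,$$
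and the cap becomes $0\le u\le C/\varepsilon$.

We call *cushion process* any nonnegative solution of this equation with $u\ge0$ square integrable. Its initial value is deterministic but need not be $c_0$. Let $Q$ be the measure under which $W$ is a Brownian motion. Since $dQ/dP\in L^2(P)$, the Burkholder-Davis-Gundy inequality shows that $\int u\,dW$ is a $Q$-martingale. In particular, $C_T\ge0$ implies $C\ge0$.

We have $J=\frac12R^2L''(S)\,j(C)$, where
$$j(C)=\mathbb E\Big[\int_0^Tk(s)(1-C_s)^2ds+\ell(C_T)\Big],\qquad \ell(c)=\frac{2L(S+Rc)}{R^2L''(S)} .$$
Here $k(s)=\kappa e^{(\rho-2r)(T-s)}$ under (L1) and $k=0$ under (L2). In both cases $\ell'(0)=-2$ and $\ell''(0)=2$.

Let $\Gamma(x)$ be the minimizer of $c\mapsto\ell(c)+2e^{-\beta x}c$ over $c\ge0$. It vanishes for $x\le0$ and solves $\ell'(\Gamma(x))=-2e^{-\beta x}$ for $x\ge0$. Under (L1), $\Gamma(x)=(1-e^{-\beta x})^+$. Under (L2), the function $-\ell'/\ell''$ grows at most linearly, so $\ell'(\infty)=0$ and $\Gamma$ is well defined and unbounded.

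On $(0,\infty)$ we have $\Gamma'=-\beta(\ell'/\ell'')(\Gamma)$. Hence
$$\Gamma'(0^+)=\beta,\qquad\Gamma'>0,\qquad|\Gamma''|\le K\Gamma',\qquad\frac{\Gamma'(x)}{\Gamma(x)}\le K+\frac1x\qquad(x>0).\tag{1}$$
The last inequality follows from $\Gamma(x)\ge\Gamma'(x)\int_0^xe^{-Kz}dz$.

For $c\ge0$ and $x\in\mathbb R$, define
$$\begin{aligned}\Pi(c,x)&=\ell(c)-\ell(\Gamma(x))+2e^{-\beta x}(c-\Gamma(x))\\&=\int_{\Gamma(x)}^c\big(\ell'(z)-\ell'(\Gamma(x))\big)dz+2(e^{-\beta x}-1)^+c,\end{aligned}\tag{2}$$
$$\Psi(c,x)=(c-x^+)^2+2cx^-=c^2-2cx+(x^+)^2 .$$
Both functions are nonnegative and convex in $c$, and $\Psi$ is positively homogeneous of degree two. Taylor's formula, (1), and the boundedness of $\ell'''$ give
$$|\Pi(c,x)-\Psi(c,\beta x)|\le K(c+|x|)^3e^{K|x|}.\tag{3}$$
The integral in (2) is at least $(\ell'(c)-\ell'(\Gamma(x)))^2/(2\sup\ell'')$. Therefore
$$|c\,\Pi_c|\le Kc\sqrt\Pi+\Pi,\qquad0<\Pi_{cc}\le K.\tag{4}$$

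### 3.2 The dual process

**Lemma 3.1.** *There is a function $a$, continuous on $[0,T]\times\mathbb R$ and smooth for $s<T$, such that*
$$a_s+\tfrac12a_{xx}+\Big(\frac{ka}{\beta}-\frac{3\beta}2\Big)a_x+\beta^2a-ka^2=0,\qquad a(T,x)=\min(1,e^{\beta x}),\tag{5}$$
*and $|a|+|a_x|+\sqrt{T-s}\,|a_{xx}|\le K$.*

**Proof.** See the Appendix. □

Under (L1), equation (5) is the dual equation (49) of [DGFGV] after the substitution $y=2e^{-\rho T}Re^{-\beta x}$, $g=F-Re^{-\beta x}a$.

Consider the diffusion
$$d\xi_s=\mu(s,\xi_s)\,ds+dW_s,\qquad\mu=\frac{ka}{\beta}-\frac\beta2 .$$
Write $\xi^{s,x}$ for the solution started from $x$ at time $s$, and set
$$\mathsf T_{s,t}h(x)=\mathbb E^Q\,h(\xi_t^{s,x}),\qquad K_0=\sup|\mu_x|.$$

The drift is bounded, continuous, and Lipschitz in $x$. We use three standard consequences; for the first two, see [Aronson, 1968] and [Friedman, 1964], Chapter 1.

- Under $P$ and under $Q$, the process $\xi$ has a jointly continuous transition density with Gaussian upper and lower bounds.
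- If $h$ is continuous and grows at most exponentially, then $v(s,x)=\mathsf T_{s,t}h(x)$ is $C^{1,2}$ for $s<t$, and $dv(s,\xi_s)=v_x(s,\xi_s)\,dW_s$.
- The flow satisfies $\partial_x\xi_t^{s,x}=\exp\int_s^t\mu_x(t',\xi_{t'}^{s,x})\,dt'\in(0,e^{K_0(t-s)}]$.

The next lemma adapts the observation of [Broadie, Cvitanić & Soner, 1998] that a bound on the elasticity of a payoff passes to its hedge.

**Lemma 3.2.** *Let $h>0$ be locally Lipschitz, with $0\le h'\le\gamma h$ almost everywhere. Then $v=\mathsf T_{s,t}h$ satisfies $0\le v_x\le\gamma e^{K_0(t-s)}v$.*

**Proof.** Along each path, $x\mapsto\log h(\xi_t^{s,x})$ is nondecreasing and $\gamma e^{K_0(t-s)}$-Lipschitz. These are bounds on the ratio of the values of $h(\xi_t^{s,\cdot})$ at two points, so they pass to the expectation. □

### 3.3 The optimal strategy and the additional loss

Let $v^*(s,\cdot)=\mathsf T_{s,T}\Gamma$. The function $v^*(0,\cdot)$ increases continuously and strictly from $0$ to $\sup\Gamma$. Fix $\xi_0$ by $v^*(0,\xi_0)=c_0$, and set $C^*_s=v^*(s,\xi_s)$. This is a cushion process, since $v_x^*$ is nonnegative and grows at most exponentially. For any cushion process $C$, define
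$$\mathcal D(C)=\mathbb E\Big[\int_0^Tk(s)(C_s-C_s^*)^2ds+\Pi(C_T,\xi_T)\Big].$$

**Proposition 3.3.** *If $C_0=c_0$, then $j(C)-j(C^*)=\mathcal D(C)$. In particular, $C^*$ is the unique optimum.*

**Proof.** This is the usual duality argument, with the remainder retained. The process $Y=e^{-\beta\xi}$ satisfies $dY=-kaY\,ds-\beta Y\,dB$.

Under (L1), equation (5) says that $1-e^{-\beta x}a$ solves $v_s+\frac12v_{xx}+\mu v_x=0$ with terminal value $\Gamma$. This function and its $x$-derivative grow at most exponentially, so it equals $v^*$ by Itô's formula. Under (L2), $k=0$. In both cases, therefore,
$$dY=-k(1-C^*)\,ds-\beta Y\,dB .$$

Put $Z=C-C^*$. Then
$$d(YZ)=-k(1-C^*)Z\,ds+Y(u-u^*-\beta Z)\,dB .$$
The stochastic integral is a martingale, because $\sup_sY_s\in L^2$ and $u-u^*-\beta Z$ is square integrable. Hence
$$\mathbb E\Big[Y_TZ_T+\int_0^Tk(1-C^*)Z\,ds\Big]=0 .$$
Adding twice this quantity to
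$$j(C)-j(C^*)=\mathbb E\Big[\int_0^Tk\big(Z^2-2(1-C^*)Z\big)ds+\ell(C_T)-\ell(C_T^*)\Big]$$
gives the identity. If $\mathcal D(C)=0$, then $C_T=C_T^*$, and so $C=C^*$. □

Let $p(s,\cdot)$ be the density of $\xi_s$ under $P$, and let $p_0=p(T,0)>0$. Since $X^*(T)=S+R\,\Gamma(\xi_T)$, we have $f_0=p_0/(\beta R)$. Thus every admissible strategy satisfies
$$m^3\,(J(\pi)-V)=A\,\frac{\mathcal D(C)}{\beta^2p_0\,\varepsilon^3}.\tag{6}$$

Our constructions will miss the initial value $c_0$ slightly. The following lemma corrects this.

**Lemma 3.4.** *Let $C^\varepsilon$ be cushion processes such that, as $\varepsilon\to0$,*
$$\sup_s\mathbb E(C_s^\varepsilon)^2=O(1),\qquad C_0^\varepsilon=c_0+O(\varepsilon^2),\qquad\mathcal D(C^\varepsilon)=O(\varepsilon^3).$$
*Then $\mathcal D\big((c_0/C_0^\varepsilon)\,C^\varepsilon\big)\le\mathcal D(C^\varepsilon)+O(\varepsilon^{7/2})$.*

**Proof.** Write $c_0/C_0^\varepsilon=1+\nu$, so that $\nu=O(\varepsilon^2)$. By (4),
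$$\Pi((1+\nu)c,x)\le(1+|\nu|)\,\Pi(c,x)+K|\nu|\,c\sqrt{\Pi(c,x)}+K\nu^2c^2 .$$
The same bound holds with $(c-C_s^*)^2$ in place of $\Pi$. Take expectations and apply the Cauchy-Schwarz inequality. □

Multiplying a cushion process by a positive constant preserves the cap, path independence, and the Lipschitz constant of a feedback.

## 4 Dynamic programming for the rescaled problem

Let $\Theta$ be the set of progressively measurable processes with values in $[0,1]$. For $\theta\in\Theta$, let $dN^\theta=\theta N^\theta dB$ with $N_0^\theta=1$. Each positive moment of $N_\tau^\theta$ is bounded uniformly in $\theta$, and
$$1\le\mathbb E(N_\tau^\theta)^2\le e^\tau,\qquad0\le\mathbb E[N_\tau^\theta B_\tau]=\mathbb E\int_0^\tau\theta N^\theta dt\le\tau.\tag{7}$$
The rescaled problem is
$$D(\tau,x)=\inf_{c\ge0,\ \theta\in\Theta}\mathbb E\,\Psi(cN_\tau^\theta,\,x+B_\tau).$$
It contains none of the data of the model. We study it through
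$$U(\tau,c)=\inf_{\theta\in\Theta}\mathbb E\Big[\tfrac12(cN_\tau^\theta)^2-\int_0^\tau\theta_t\,cN_t^\theta\,dt\Big].$$

### 4.1 The HJB equation

For $q>0$, set
$$\phi(q)=\min_{0\le\theta\le1}\Big(\tfrac12\theta^2q-\theta\Big)=-\frac{1-((1-q)^+)^2}{2q}.$$
Its derivative is $\phi'(q)=\frac12\min(1,q^{-2})$.

**Lemma 4.1.** *The function $U$ is $\frac12$-Lipschitz in $\tau$, and*
$$\tfrac12c^2-c\tau\le U(\tau,c)\le\tfrac12e^\tau c^2-c\tau.\tag{8}$$
*Moreover $U\in C^{1,2}((0,\infty)^2)$, with*
$$1\le U_{cc}\le e^\tau,\qquad U_\tau=c\,\phi(cU_{cc}).\tag{9}$$

**Proof.** *Step 1: bounds.* Inequality (8) follows from (7) and the choice $\theta\equiv1$. Writing $w=c\theta N^\theta$, we have
$$U(\tau,c)-\tfrac12c^2=\inf\ \mathbb E\int_0^\tau\big(\tfrac12w_t^2-w_t\big)dt,$$
where the infimum is over square integrable $w$ with $0\le w_t\le c+\int_0^tw\,dB$. The integrand is at least $-\frac12$, and any control can be continued by zero. This gives the Lipschitz bound in $\tau$.

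The constraint is jointly convex in $(c,w)$, so $U-\frac12c^2$ is convex in $c$. By (7), $U-\frac12e^\tau c^2$ is an infimum of concave functions of $c$. Hence $U(\tau,\cdot)\in C^{1,1}$, and $1\le U_{cc}\le e^\tau$ almost everywhere.

*Step 2: regularity.* By dynamic programming, $U$ is a viscosity solution of the equation in (9); see [Pham, 2009], Section 4.3. A function with locally bounded weak derivatives $U_\tau$ and $U_{cc}$ has a second-order parabolic expansion almost everywhere. The equation therefore holds almost everywhere; see [Crandall, Kocan & Święch, 2000].

The difference quotients $y$ of $U$ in $\tau$ are bounded by $\frac12$. They solve linear equations $y_\tau=\alpha y_{cc}$, where $\alpha$ is $c^2$ times an average of $\phi'$. By Step 1, on compact subsets of $(0,\infty)^2$ the coefficient $\alpha$ lies between positive constants that do not depend on the small increment.

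The theorem of [Krylov & Safonov, 1981] bounds an interior Hölder norm of such solutions in terms of these constants and $\sup|y|$. So $U_\tau$ is continuous. Then $cU_{cc}=\phi^{-1}(U_\tau/c)$ is continuous as well. □

### 4.2 The constant $\Lambda$

Let $\hat c(\tau,x)$ be the maximizer in
$$\widetilde U(\tau,x)=\max_{c\ge0}\,(cx-U(\tau,c)).$$
By (8), $U_c(\tau,0^+)=-\tau$. Thus $\hat c=0$ for $x\le-\tau$, and $\hat c(\tau,\cdot)$ is the inverse of $U_c(\tau,\cdot)$ for $x>-\tau$. In particular,
$$\widetilde U_x=\hat c,\qquad0\le\hat c_x\le1,\qquad D(\tau,x)=\mathbb E\big((x+B_\tau)^+\big)^2-2\widetilde U(\tau,x),\tag{10}$$
and $\hat c(\tau,x)$ is the optimal $c$ in the definition of $D$.

Put $\psi=(1-cU_{cc})^+$. This function is positive exactly where the cap strictly binds, and it vanishes for $c\ge1$. We define
$$\Lambda=\int_0^\infty\!\!\int_0^1\psi(\tau,c)^2\,dc\,d\tau.\tag{11}$$

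**Proposition 4.2.** *As $\tau\to\infty$, $\int_{\mathbb R}D(\tau,x)\,dx$ increases to $\Lambda$. Moreover, $1/3\le\Lambda\le7/12$.*

**Proof.** *Step 1: the limit.* For $x>-\tau$, equation (9) gives
$$\widetilde U_\tau=-U_\tau(\tau,\hat c)=\tfrac12\big(1-\psi(\tau,\hat c)^2\big)\,\hat c_x .$$
For $x<-\tau$, both $\widetilde U_\tau$ and $\hat c_x$ vanish. Since $\widetilde U$ is Lipschitz in $\tau$ and $C^{1,1}$ in $x$, (10) yields
$$D_\tau-\tfrac12D_{xx}=\psi(\tau,\hat c)^2\,\hat c_x,\qquad D(0,\cdot)=0,$$
in the sense of distributions.

The right-hand side lies in $[0,1]$, and $D$ is continuous with at most quadratic growth. So $D$ is given by Duhamel's formula. Integrating in $x$ and substituting $c=\hat c$, we obtain
$$\int_{\mathbb R}D(\tau,x)\,dx=\int_0^\tau\!\!\int_0^1\psi(t,c)^2\,dc\,dt .$$

*Step 2: the lower bound.* By (9),
$$(1-ce^\tau)^+\le\psi\le(1-c)^+.\tag{12}$$
Hence $\Lambda\ge\int_0^\infty\frac13e^{-\tau}d\tau=\frac13$.

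*Step 3: the upper bound.* On the open set $\{\psi>0\}$ we have $U_\tau=\frac12c^2U_{cc}-c$. So $U$ is smooth there, and $\psi_\tau=\frac12(c^2\psi_c)_c$. Consequently
$$\tilde w(\tau,z)=e^{\tau/8-z/2}\,\psi(\tau,e^{-z}),\qquad z\ge0,$$
solves $\tilde w_\tau=\frac12\tilde w_{zz}$ wherever it is positive. By (12), $\tilde w$ is continuous up to $\tau=0$, with initial value
$$w_0(z)=e^{-z/2}-e^{-3z/2}.$$
It vanishes at $z=0$ and tends to zero as $z\to\infty$, locally uniformly in $\tau$.

Let $w\ge0$ solve the same heat equation on the whole half-line, with initial value $w_0$ and zero boundary value. The maximum principle on the set $\{\tilde w>w\}$ gives $\tilde w\le w$. If $\Delta$ is the Dirichlet Laplacian on $L^2(0,\infty)$, it follows that
$$\Lambda\le\int_0^\infty e^{-\tau/4}\|w(\tau)\|_2^2\,d\tau=\big\langle w_0,(\tfrac14-\Delta)^{-1}w_0\big\rangle .$$
Differentiation shows that $(\frac14-\Delta)^{-1}w_0=ze^{-z/2}-\frac12w_0$. The scalar product therefore equals
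$$\int_0^\infty z(e^{-z}-e^{-2z})\,dz-\tfrac12\int_0^\infty w_0^2\,dz=\tfrac34-\tfrac16=\tfrac7{12}.\qquad□$$

**Corollary 4.3.** *For all $\tau>0$ and $x\in\mathbb R$, $|\hat c(\tau,x)-\mathbb E(x+B_\tau)^+|\le1$.*

**Proof.** By (10), $D_x=2(\mathbb E(x+B_\tau)^+-\hat c)$, which is $2$-Lipschitz in $x$. Suppose that $|D_x|=y$ at some point. At distance $z$ from it, in the direction of increase, $D\ge yz-z^2$, because $D\ge0$. Integrating over $z\in[0,y]$ gives $y^3/6\le7/12$. Hence $y\le2$. □

## 5 The cubic law

Throughout this section $\varepsilon$ is sufficiently small. For fixed $\tau>0$, put
$$t_\varepsilon=T-\varepsilon^2\tau,\qquad\hat B_t=\frac{B_{t_\varepsilon+\varepsilon^2t}-B_{t_\varepsilon}}{\varepsilon},\qquad\hat x=\frac{\xi_{t_\varepsilon}}{\varepsilon}.$$
The density of $\hat x$ is $\varepsilon\,p(t_\varepsilon,\varepsilon x)$. It is at most $K\varepsilon$, and it equals $\varepsilon(p_0+o(1))$ locally uniformly in $x$.

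### 5.1 The lower bound

Let $\theta\in\Theta$, regarded as a functional of $\hat B$. Start at time $t_\varepsilon$ from $C=\beta\varepsilon c$ and $\xi=\varepsilon x$, and use the control $u=\theta_tC/\varepsilon$ at time $t_\varepsilon+\varepsilon^2t$. Define
$$\Psi_\varepsilon(c,x,\theta)=(\beta\varepsilon)^{-2}\,\mathbb E\,\Pi(C_T,\xi_T).$$

**Lemma 5.1.** *For fixed $\tau$,*
$$\Psi_\varepsilon(c,x,\theta)=\mathbb E\,\Psi(cN_\tau^\theta,x+B_\tau)+O(\varepsilon),$$
*uniformly over $\theta\in\Theta$ and over $(c,x)$ in bounded sets.*

**Proof.** With $N^\theta$ driven by $\hat B$, we have
$$\frac{C_T}{\beta\varepsilon}=cN_\tau^\theta\exp\Big(\beta\varepsilon\int_0^\tau\theta\,dt\Big),\qquad\Big|\frac{\xi_T}{\varepsilon}-x-\hat B_\tau\Big|\le K\varepsilon\tau.\tag{13}$$
Apply (3) and the homogeneity of $\Psi$. The gradient of $\Psi$ grows at most linearly, and the moments of $N_\tau^\theta$ are bounded uniformly in $\theta$. The claim follows. □

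**Proposition 5.2.** *$\liminf_{m\to\infty}m^3(V_m-V)\ge\Lambda A$.*

**Proof.** Fix $\tau,n>0$, and let $\bar c=2(n+\tau)+1$. For $|x|\le n$ and $\theta\in\Theta$, (7) gives
$$\mathbb E\,\Psi(\bar cN_\tau^\theta,x+B_\tau)-\mathbb E\,\Psi(0,x+B_\tau)\ge\bar c^2-2\bar c(n+\tau)\ge1 .$$
By Lemma 5.1, $\Psi_\varepsilon(\bar c,x,\theta)\ge\Psi_\varepsilon(0,x,\theta)$. As $\Psi_\varepsilon$ is convex in $c$, it is nondecreasing on $[\bar c,\infty)$. Applying the lemma on $[0,\bar c]$, we conclude that
$$\Psi_\varepsilon(c,x,\theta)\ge D(\tau,x)-O(\varepsilon)\tag{14}$$
uniformly over all $c\ge0$, $|x|\le n$ and $\theta\in\Theta$.

Any capped strategy has the form $u=\theta C/\varepsilon$ with $0\le\theta\le1$. Once the path of $B$ up to $t_\varepsilon$ is fixed, the remaining part of $\theta$ is a progressive functional of the independent Brownian motion $\hat B$. So (14) applies conditionally on that path. Dropping the other nonnegative terms of $\mathcal D$, we get
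$$\mathcal D(C)\ge\beta^2\varepsilon^2\,\mathbb E\big[(D(\tau,\hat x)-O(\varepsilon))\mathbf 1_{\{|\hat x|\le n\}}\big]=\beta^2p_0\varepsilon^3\Big(\int_{-n}^nD(\tau,x)\,dx+o(1)\Big).$$
The error does not depend on the strategy. Use (6), and let $\varepsilon\to0$, then $n\to\infty$, then $\tau\to\infty$. □

### 5.2 A Lipschitz feedback of the optimal order

Set
$$\lambda=e^{-K_0T},\qquad d=2/\lambda,\qquad\delta=d\varepsilon,\qquad\gamma=\Gamma'(\delta)/\Gamma(\delta),$$
and define the positive $C^1$ function
$$\Gamma_\varepsilon(x)=\begin{cases}\Gamma(x),&x\ge\delta,\\\Gamma(\delta)\,e^{\gamma(x-\delta)},&x\le\delta.\end{cases}$$
By (1), $\gamma\delta\to1$, and
$$\log\Gamma_\varepsilon\ \text{ and }\ \log\Gamma_\varepsilon'\ \text{ are Lipschitz with constant }\ K+\frac{\lambda}{2\varepsilon}.\tag{15}$$
From the definition and (2),
$$|\Gamma_\varepsilon(x)-\Gamma(x)|\le K\varepsilon\,e^{-|x|/(2\delta)},\qquad\Pi(\Gamma_\varepsilon(x),x)\le K\varepsilon^2e^{-|x|/(4\delta)}.\tag{16}$$

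We also need a consequence of the Gaussian upper bound. If $\|g\|_\infty=O(\varepsilon)$ and $\|g\|_1=O(\varepsilon^2)$, then
$$\|\mathsf T_{s,t}g\|_\infty=O\big(\min\{\varepsilon,\ \varepsilon^2(t-s)^{-1/2}\}\big).$$
For $t\in[T/2,T]$ this implies
$$\|\mathsf T_{0,t}g\|_\infty=O(\varepsilon^2),\qquad\int_0^t\|\mathsf T_{s,t}g\|_\infty^2\,ds=O\big(\varepsilon^4\log(1/\varepsilon)\big).\tag{17}$$

**Proposition 5.3.** *$V_m^{\rm Lip}-V=O(m^{-3})$.*

**Proof.** Let $v^\varepsilon(s,\cdot)=\mathsf T_{s,T}\Gamma_\varepsilon$ and $C_s=v^\varepsilon(s,\xi_s)$. By (15) and Lemma 3.2, $0\le v_x^\varepsilon\le v^\varepsilon/\varepsilon$. Moreover,
$$v_x^\varepsilon(s,x)=\mathbb E^Q\Big[\Gamma_\varepsilon'(\xi_T^{s,x})\exp\int_s^T\mu_x(t,\xi_t^{s,x})\,dt\Big]>0.\tag{18}$$
By (15) and Lemma 3.1, the logarithm of the quantity in brackets is Lipschitz in $x$, with constant
$$\frac1\lambda\Big(K+\frac\lambda{2\varepsilon}+\int_0^T\|\mu_{xx}(t,\cdot)\|_\infty\,dt\Big)\le\frac1\varepsilon .$$
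Hence $|v_{xx}^\varepsilon|\le v_x^\varepsilon/\varepsilon$.

The control of $C$ is therefore given by the feedback $v_x^\varepsilon(s,\cdot)\circ v^\varepsilon(s,\cdot)^{-1}$, which is $1/\varepsilon$-Lipschitz and tends to zero at $c=0$. Extend it by constants beyond the endpoints of its domain. In the original variables it is $m$-Lipschitz and vanishes at the safety level.

By (16) and (17), $C_0=c_0+O(\varepsilon^2)$ and $\mathcal D(C)=O(\varepsilon^3)$. Also $|C-C^*|\le K\varepsilon$. Lemma 3.4 and (6) complete the proof. □

Propositions 5.2 and 5.3 prove Theorem 2.1(2).

### 5.3 A strategy with the optimal constant

We would like to reach time $t_\varepsilon$ with cushion $\beta\varepsilon\hat c(\tau,\hat x)$. This is impossible under the cap, since $\hat c$ vanishes on a half-line while a capped cushion stays positive. We therefore mix this target with the strategy of Subsection 5.2.

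**Proposition 5.4.** *$\limsup_{m\to\infty}m^3(V_m-V)\le\Lambda A$.*

**Proof.** Fix $\eta\in(0,1)$. We choose $\tau$ depending on $\eta$ and then let $\varepsilon\to0$. The symbols $O$ and $o$ may depend on $\eta$ and $\tau$, but $K$ does not.

*Step 1: the limiting target.* Define
$$h(x)=\begin{cases}x,&x\ge d,\\d\,e^{x/d-1},&x\le d,\end{cases}\qquad h_\tau(x)=\mathbb E\,h(x+B_\tau).$$
Then $0<h'\le1$ and $0\le h-x^+\le d$. Corollary 4.3 gives $|h_\tau-\hat c(\tau,\cdot)|\le1+d$.

Let $I=[-2\sqrt\tau/\eta,\,2\sqrt\tau/\eta]$. Let $\chi$ equal $1-\eta$ for $|x|\le\sqrt\tau/\eta$, vanish outside $I$, and be affine in between. Then $|\chi'|\le\tau^{-1/2}$. Set
$$H=(1-\chi)\,h_\tau+\chi\,\hat c(\tau,\cdot).$$

Let $\alpha=\Phi(-1-2/\eta)$, where $\Phi$ is the standard normal distribution function. On $I$ we have $P(x+B_\tau\ge\sqrt\tau)\ge\alpha$. If $\tau\ge d^2$, it follows that $h_\tau\ge\alpha\sqrt\tau$ and $\alpha\le h_\tau'\le1$ on $I$. Together with (10), this gives, almost everywhere on $I$,
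$$H\ge\eta\alpha\sqrt\tau,\qquad\eta\alpha-\frac{1+d}{\sqrt\tau}\le H'\le1+\frac{1+d}{\sqrt\tau}.$$
Fix $\tau\ge d^2$ so large that
$$\tfrac12\eta\alpha\le H'\le2,\qquad\lambda H\ge3\qquad\text{a.e. on }I.\tag{19}$$

*Step 2: the strategy before $t_\varepsilon$.* Define
$$H_\varepsilon(\varepsilon x)=(1-\chi(x))\,v^\varepsilon(t_\varepsilon,\varepsilon x)+\chi(x)\,\beta\varepsilon\,\hat c(\tau,x).$$
The functions $\Gamma_\varepsilon(\varepsilon z)/(\beta\varepsilon)$ and $\Gamma_\varepsilon'(\varepsilon z)/\beta$ converge locally uniformly to $h(z)$ and $h'(z)$, and both are bounded by $Ke^{|z|}$. By (18) and the analogue of (13) under $Q$,
$$\frac{v^\varepsilon(t_\varepsilon,\varepsilon\,\cdot)}{\beta\varepsilon}\longrightarrow h_\tau\quad\text{in }C^1(I).$$
Thus (19) implies
$$0\le H_\varepsilon'\le\frac\lambda\varepsilon\,H_\varepsilon\tag{20}$$
almost everywhere on $\varepsilon I$. Outside $\varepsilon I$ we have $H_\varepsilon=v^\varepsilon(t_\varepsilon,\cdot)$, and (20) follows from (15) and Lemma 3.2 on $[t_\varepsilon,T]$.

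For $s\le t_\varepsilon$, set $C_s=\mathsf T_{s,t_\varepsilon}H_\varepsilon(\xi_s)$. By (20), Lemma 3.2 and the choice of $\lambda$, this process respects the cap.

*Step 3: the strategy after $t_\varepsilon$.* For fixed $\theta$, both $\mathbb E\,\Psi(\hat c(\tau,x)N_\tau^\theta,x+B_\tau)$ and $D(\tau,x)$ are continuous in $x$. Since $I$ is compact, there is a Borel map $x\mapsto\theta^x$, taking finitely many values, such that
$$\mathbb E\,\Psi\big(\hat c(\tau,x)N_\tau^{\theta^x},x+B_\tau\big)\le D(\tau,x)+\frac{\eta}{|I|}\qquad(x\in I).\tag{21}$$
On $\{\hat x\in I\}$, let $\widetilde C$ start at $t_\varepsilon$ from $\beta\varepsilon\hat c(\tau,\hat x)$ and follow $\theta^{\hat x}$ as in Subsection 5.1. Elsewhere let $\widetilde C=0$. Set
$$C_s=(1-\chi(\hat x))\,v^\varepsilon(s,\xi_s)+\chi(\hat x)\,\widetilde C_s,\qquad s\ge t_\varepsilon .$$
The two definitions agree at $t_\varepsilon$. The weights are fixed at that time, and both components respect the cap. So $C$ is a capped cushion process on $[0,T]$.

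*Step 4: the initial value and the running term.* The function $g_\varepsilon=H_\varepsilon-v^\varepsilon(t_\varepsilon,\cdot)$ is $O(\varepsilon)$ and is supported in $\varepsilon I$. For $s\le t_\varepsilon$,
$$C_s-C_s^*=\mathsf T_{s,T}(\Gamma_\varepsilon-\Gamma)(\xi_s)+\mathsf T_{s,t_\varepsilon}g_\varepsilon(\xi_s),$$
and (17) applies to both terms.

For $s\ge t_\varepsilon$, we have $|v^\varepsilon-v^*|\le K\varepsilon$. On $\{\hat x\in I\}$, the conditional second moments of $\widetilde C_s$ and $C_s^*$ are $O(\varepsilon^2)$. For $C_s^*$ this follows from $v^*(s,x)\le K(|x|+\sqrt{T-s})e^{K|x|}$. Hence $\mathbb E(C_s-C_s^*)^2=O(\varepsilon^2)$ on this interval, whose length is $\varepsilon^2\tau$. Altogether,
$$C_0=c_0+O(\varepsilon^2),\qquad\mathbb E\int_0^T(C_s-C_s^*)^2ds=o(\varepsilon^3),\qquad\sup_s\mathbb E\,C_s^2=O(1).$$

*Step 5: the terminal term.* By convexity,
$$\mathbb E\,\Pi(C_T,\xi_T)\le\mathbb E\big[\chi(\hat x)\,\Pi(\widetilde C_T,\xi_T)\big]+\mathbb E\big[(1-\chi(\hat x))\,\Pi(\Gamma_\varepsilon(\xi_T),\xi_T)\big].$$
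By Lemma 5.1, (21) and Proposition 4.2, the first term is at most $\beta^2p_0\varepsilon^3(\Lambda+\eta+o(1))$. By (13) and (16), the second is at most
$$K\varepsilon^3\int_{\mathbb R}(1-\chi(x))\,\mathbb E\,e^{-|x+B_\tau|/(4d)}dx\le K\varepsilon^3\int_{\mathbb R}e^{-|z|/(4d)}\Big(\eta+P\big(|z-B_\tau|>\sqrt\tau/\eta\big)\Big)dz .$$
Since $\tau\ge1$, Chebyshev's inequality bounds the probability by $\eta^2(1+z^2)$. So the second term is at most $K\eta\varepsilon^3$.

Lemma 3.4 and (6) now give $\limsup m^3(V_m-V)\le A(\Lambda+K\eta)$. Let $\eta\to0$. □

Propositions 5.2 and 5.4 prove Theorem 2.1(1).

## 6 A special case: no running cost

Assume $k=0$. Then $K_0=0$ and $\xi_s=\xi_0+B_s+\beta s/2$. The uncapped optimum is path-independent, and
$$A=\frac{L''(S)R^2\beta^2}{2\sigma^3\sqrt T}\,\Phi'(\zeta),\qquad\text{where }\Phi(\zeta)=P(X^*(T)>S).$$

### 6.1 The best terminal profile

**Lemma 6.1.** *Among locally Lipschitz functions with $0\le g'\le g$ almost everywhere, the minimum of $\mathcal I(g)=\int_{\mathbb R}\Psi(g(x),x)\,dx$ is $2/3$. It is attained by*
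$$\bar g(x)=\begin{cases}x,&x\ge2,\\2e^{x-2},&x\le2.\end{cases}$$

**Proof.** The function $\bar g$ satisfies the constraint, and
$$\mathcal I(\bar g)=\int_{-\infty}^2(\bar g^2-2x\bar g)\,dx+\int_0^2x^2dx=2-4+\tfrac83=\tfrac23 .$$
Let $g$ satisfy the constraint, with $\mathcal I(g)<\infty$. Then $\int_{-\infty}^0|x|\,g\,dx<\infty$, and by convexity
$$\mathcal I(g)-\mathcal I(\bar g)\ge2\int_{-\infty}^2(\bar g-x)(g-\bar g)\,dx .$$
The function $\omega(x)=e^{x-2}-x+1$ is nonnegative, vanishes at $2$, and satisfies $\omega'+\omega=\bar g-x$ on $(-\infty,2]$. The product $\omega g$ tends to zero along a sequence going to $-\infty$. Integration by parts therefore gives
$$\int_{-\infty}^2(\bar g-x)\,g\,dx=\int_{-\infty}^2\omega\,(g-g')\,dx\ge0,$$
with equality for $g=\bar g$. □

### 6.2 Proof of Theorem 2.1(3)

*Upper bound.* Let $\bar\Gamma_\varepsilon(x)$ equal $\Gamma(x)$ for $x\ge2\varepsilon$ and $\Gamma(2\varepsilon)e^{x/\varepsilon-2}$ for $x\le2\varepsilon$. By (1), $0\le\bar\Gamma_\varepsilon'\le\bar\Gamma_\varepsilon/\varepsilon$. By Lemma 3.2, the process $C_s=\mathsf T_{s,T}\bar\Gamma_\varepsilon(\xi_s)$ respects the cap.

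The estimates (16) also hold for $\bar\Gamma_\varepsilon$. Hence $C_0=c_0+O(\varepsilon^2)$. By (3) and dominated convergence,
$$\frac{\mathcal D(C)}{\beta^2p_0\varepsilon^3}\longrightarrow\mathcal I(\bar g)=\tfrac23 .$$
Apply Lemma 3.4 and (6).

*Lower bound.* Let $C$ be capped, with $C_0=c_0$ and $C_T=g(\xi_T)$. Since $C$ is a $Q$-martingale, $C_s=v(s,\xi_s)$, where $v(s,\cdot)=\mathsf T_{s,T}g$. This Gaussian convolution is smooth on $(0,T)\times\mathbb R$, and $u_s=v_x(s,\xi_s)$. As $\xi_s$ has a positive density, the cap forces $0\le v_x\le v/\varepsilon$ everywhere.

So the functions $\log v(s,\cdot)$ are nondecreasing and $1/\varepsilon$-Lipschitz. As $s\uparrow T$, we have $C_s\to C_T>0$ and $\xi_s\to\xi_T$. It follows that $v(s,\cdot)\to g$ almost everywhere. Thus $g$ has a version for which
$$g_\varepsilon(x)=\frac{g(\varepsilon x)}{\beta\varepsilon}$$
is locally Lipschitz and satisfies $0\le g_\varepsilon'\le g_\varepsilon$. Moreover,
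$$\frac{\mathcal D(C)}{\beta^2p_0\varepsilon^3}=\int_{\mathbb R}\frac{\Pi(\beta\varepsilon g_\varepsilon(x),\varepsilon x)}{\beta^2\varepsilon^2}\,\frac{p(T,\varepsilon x)}{p_0}\,dx.\tag{22}$$

Take any sequence of such strategies with $\varepsilon\to0$ along which (22) has a finite limit. If $g_\varepsilon(0)\ge n\ge2$, then $g_\varepsilon\ge n$ on $[0,1]$. Since $\Pi(\cdot,x)$ increases on $[\Gamma(x),\infty)$, (3) shows that (22) is then at least $(n-1)^2-o(1)$. Hence $g_\varepsilon(0)$ stays bounded.

By the Arzelà-Ascoli theorem, a subsequence of $g_\varepsilon$ converges locally uniformly to a function satisfying the constraint of Lemma 6.1. By (3), Fatou's lemma and Lemma 6.1, the limit of (22) is at least $2/3$. □

**Remark 6.2.** Without running cost, parts (1) and (3) of Theorem 2.1 give
$$\lim_{m\to\infty}\frac{V_m^{\rm ind}-V}{V_m-V}=\frac2{3\Lambda}\in\Big[\frac87,\,2\Big].$$
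This ratio does not depend on the market, the horizon, the initial fund or the loss function.

## 7 Conclusions and further research

The failure of Lipschitz continuity found in [DGFGV] has a cost of exact order $m^{-3}$. No strategy with multiplier at most $m$ approaches the optimum faster, and $m$-Lipschitz feedbacks attain this order. Under (L1) or (L2), the running cost and the initial fund enter the leading term of $V_m-V$ only through the density $f_0$ of the uncapped final fund just above the guarantee.

Two questions remain open. Formula (11) determines $\Lambda$, but we have no closed form for it. We also do not know whether $m$-Lipschitz feedbacks attain the constant $\Lambda$ as well as the order.

## References

[Aronson, 1968] Aronson D.G., *Non-negative solutions of linear parabolic equations*, Annali della Scuola Normale Superiore di Pisa, **22**, 607–694, 1968.

[Bielecki, Jin, Pliska & Zhou, 2005] Bielecki T.R., Jin H., Pliska S.R., and Zhou X.Y., *Continuous-time mean-variance portfolio selection with bankruptcy prohibition*, Mathematical Finance, **15**, 213–244, 2005.

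[Black & Perold, 1992] Black F., and Perold A.F., *Theory of constant proportion portfolio insurance*, Journal of Economic Dynamics and Control, **16**, 403–426, 1992.

[Broadie, Cvitanić & Soner, 1998] Broadie M., Cvitanić J., and Soner H.M., *Optimal replication of contingent claims under portfolio constraints*, Review of Financial Studies, **11**, 59–79, 1998.

[Cont & Tankov, 2009] Cont R., and Tankov P., *Constant proportion portfolio insurance in the presence of jumps in asset prices*, Mathematical Finance, **19**, 379–401, 2009.

[Crandall, Kocan & Święch, 2000] Crandall M.G., Kocan M., and Święch A., *$L^p$-theory for fully nonlinear uniformly parabolic equations*, Communications in Partial Differential Equations, **25**, 1997–2053, 2000.

[Cvitanić & Karatzas, 1992] Cvitanić J., and Karatzas I., *Convex duality in constrained portfolio optimization*, Annals of Applied Probability, **2**, 767–818, 1992.

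[Di Giacinto, Federico, Gozzi & Vigna, 2010] Di Giacinto M., Federico S., Gozzi F., and Vigna E., *Constrained portfolio choices in the decumulation phase of a pension plan*, Carlo Alberto Notebooks, No. 155, 2010.

[El Karoui, Jeanblanc & Lacoste, 2005] El Karoui N., Jeanblanc M., and Lacoste V., *Optimal portfolio management with American capital guarantee*, Journal of Economic Dynamics and Control, **29**, 449–468, 2005.

[Federico, Gassiat & Gozzi, 2015] Federico S., Gassiat P., and Gozzi F., *Utility maximization with current utility on the wealth: regularity of solutions to the HJB equation*, Finance and Stochastics, **19**, 415–448, 2015.

[Friedman, 1964] Friedman A., *Partial Differential Equations of Parabolic Type*, Prentice-Hall, 1964.

[Gerrard, Haberman & Vigna, 2004] Gerrard R., Haberman S., and Vigna E., *Optimal investment choices post-retirement in a defined contribution pension scheme*, Insurance: Mathematics and Economics, **35**, 321–342, 2004.

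[Grossman & Vila, 1992] Grossman S.J., and Vila J.-L., *Optimal dynamic trading with leverage constraints*, Journal of Financial and Quantitative Analysis, **27**, 151–168, 1992.

[Krylov & Safonov, 1981] Krylov N.V., and Safonov M.V., *A certain property of solutions of parabolic equations with measurable coefficients*, Mathematics of the USSR-Izvestiya, **16**, 151–164, 1981.

[Li & Xu, 2016] Li X., and Xu Z.Q., *Continuous-time mean-variance portfolio selection with constraints on wealth and portfolio*, arXiv:1507.06850; journal version in Operations Research Letters, **44**, 2016.

[Miao & Bai, 2026] Miao L., and Bai L., *Stochastic linear-quadratic control with interval constraints*, arXiv:2612.12381, 2026.

[Pham, 2009] Pham H., *Continuous-time Stochastic Control and Optimization with Financial Applications*, Springer, 2009.

## Appendix

**Proof of Lemma 3.1.** In the variable $t=T-s$, equation (5) reads $a_t=\frac12a_{xx}+\mathcal N(a)$, where
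$$\mathcal N(a)=\Big(\frac{ka}\beta-\frac{3\beta}2\Big)a_x+\beta^2a-ka^2 .$$
The initial value $a_0=\min(1,e^{\beta x})$ belongs to $W^{1,\infty}(\mathbb R)$. Let $\mathsf H_t$ be the heat semigroup, which satisfies $\|\partial_x\mathsf H_tf\|_\infty\le t^{-1/2}\|f\|_\infty$.

*Step 1: local existence.* Consider the map
$$a\longmapsto\mathsf H_ta_0+\int_0^t\mathsf H_{t-t'}\,\mathcal N(a(t'))\,dt'$$
in the norm
$$\sup_{0<t\le t_0}\big(\|a\|_\infty+\|a_x\|_\infty+\sqrt t\,\|a_{xx}\|_\infty\big),\qquad t_0\le1 .$$
The first term has norm at most $K\|a_0\|_{W^{1,\infty}}$. The integral has norm at most
$$K\sqrt{t_0}\,\sup_{0<t\le t_0}\big(\|\mathcal N\|_\infty+\sqrt t\,\|\partial_x\mathcal N\|_\infty\big).$$
On bounded sets, $\mathcal N$ is Lipschitz from the first norm to the second. So the map is a contraction on a ball, for a time $t_0$ that depends only on the data and on a bound for $\|a_0\|_{W^{1,\infty}}$. Its fixed point is continuous up to $t=0$, and it is smooth for $t>0$ by interior parabolic regularity.

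*Step 2: continuation.* Regard the equation as linear in $a$, with bounded coefficients. The maximum principle gives first $a\ge0$ and then, since $k\ge0$, $a\le e^{\beta^2t}$. Hence $|\mathcal N(a)|\le K(1+|a_x|)$, and
$$\|a_x(t)\|_\infty\le\beta+K\int_0^t(t-t')^{-1/2}\big(1+\|a_x(t')\|_\infty\big)\,dt' .$$
Iterating this inequality once and applying Gronwall's lemma bounds $a_x$ by a constant that depends only on the data. Step 1 can therefore be restarted on overlapping intervals of a fixed length. Finitely many of them cover $[0,T]$, which gives the solution and the stated bounds. □
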